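\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\pr}{{\rm pr}}
\DeclareMathOperator{\bE}{E}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}

\begin{document}

\title{A Short Proof of Consistency for Domain Adaptive Bagging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier can lose accuracy when the class proportions in new data differ from those seen in training. Domain adaptive bagging corrects for this by resampling the training data repeatedly, guided by the nearest neighbors of the test points. Its main guarantee, due to Liu and Dunson, is that the resampled data come to follow the test distribution. This article gives a short, self-contained proof. The key is that one round never overshoots the target proportion, and reduces the gap by at least a constant times its square. The proof uses no convexity or fixed point argument, requires only that the two class densities differ, and gives a rate. The original analysis treats resampled points as fresh draws. The same inequality also proves the theorem for the sampler as implemented, in which repeated points change the dynamics.
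\end{abstract}

\section{Introduction}

Predictive algorithms are often applied to populations in which the classes are more or less common than they were in training. A diagnostic rule fitted at a specialist clinic, for instance, may later be used for screening. To handle such {\em label shift} without estimating densities, \citet{liu2020} proposed domain adaptive bagging. Each test point takes the label of its nearest neighbor in the current sample, a new sample is bootstrapped with the resulting class proportions, and the step is repeated. Their main result, Theorem 3.2, says that with two classes this produces data from the test distribution. Their argument combines a lemma on nearest neighbors with a Lipschitz property of the class posterior to get a recursion for the class proportion. Two applications of Jensen's inequality then show that each step points toward the target. Overshooting is not excluded, and convergence is not deduced.

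We know of no other proof of the theorem, but there is a considerable literature on its ingredients. The limiting law of a nearest neighbor's label goes back to \citet{cover1967}; see \citet{devroye1981} for a treatment without continuity and \citet{hall2005} for Poisson approximations under bagging. The recursion is the population version of the EM iteration for mixture weights \citep{peters1976,saerens2002}. The shortest convergence proof we know for two classes is the one recorded for finite batches by \citet[Section 2.2]{ni2026}. It differentiates to show that the update is increasing and the log-likelihood strictly concave, separates three cases for the maximizer, and identifies the limit by continuity. Closest to our approach is \citet[Section 3]{tasche2014}, who showed that one update is a convex combination of the current and target proportions, with a generalized $R^2$ as the weight.

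The aim of this article is to prove the theorem with as little machinery as possible. We obtain Tasche's identity in one line, and observe that its weight is at least a constant multiple of the remaining gap. The resulting inequality telescopes. No likelihood, derivative, or monotonicity or continuity of the update is needed, and targets on the boundary require no separate treatment. A comparison of two exponential variables replaces both the nearest neighbor lemma and the Lipschitz property. The whole proof, in the setting of the original argument, is in Appendices \ref{app:step}--\ref{app:main}. We then use the same two lemmas to remove the idealization that resampled points are fresh draws.

\section{Domain Adaptive Bagging}

\subsection{Notation and Preliminaries}

Let $f_1,f_2$ be Lebesgue densities on $\mathbb{R}^d$, and let distances be given by any norm; more general metrics are covered at the end of Appendix \ref{app:nn}. For $w\in[0,1]$, let $P_w$ be the law of a pair $(X,Y)\in\mathbb{R}^d\times\{1,2\}$ with $\pr(Y=1)=w$ and $X\mid Y=\ell\sim f_\ell$. Its marginal density and class posterior are
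$$
g_w=wf_1+(1-w)f_2,\qquad \eta_w=wf_1/g_w,
$$
where $0/0=0$. The training data $\cD_{tr}$ are $n$ independent pairs from $P_p$, with $0<p<1$. The test data $\cD_{te}$ are $m$ further independent points from $f_{te}=g_q$, with $0\le q\le1$. Exchanging the class names if necessary, we take $p\le q$ throughout. Our only assumption on the densities is
$$
\Delta=\int\frac{(f_1-f_2)^2}{f_1+f_2}>0,
$$
which says that they are not equal almost everywhere. It follows from the condition $\pr_{f_1}\{f_1(X)=f_2(X)\}=0$ of \citet{liu2020}.

\subsection{Methodology}\label{sec:method}

Algorithm \ref{alg} describes one bootstrap replicate of Algorithm 2 of \citet{liu2020}. Each round produces $N=m\lceil n/m\rceil$ points. We write $N_\ell^{(t)}$ for the size of class $\ell$ in $\cD^{(t)}$, counted with multiplicity.

\begin{algorithm}[h]
\caption{Iterative nearest neighbor sampler}\label{alg}
Set $\cD^{(0)}=\cD_{tr}$. For $t=0,1,\dots$:
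\begin{enumerate}
\item[(a)] Give each test point the label of its nearest neighbor in $\cD^{(t)}$.
\item[(b)] For each test point, with label $\ell$ say, make $\lceil n/m\rceil$ uniform draws with replacement from class $\ell$ of $\cD^{(t)}$. All these draws together form $\cD^{(t+1)}$.
\end{enumerate}
\end{algorithm}

Theorem 3.2 of \citet{liu2020} asserts that the output consists of independent pairs with label probabilities $(q,1-q)$ and class densities $f_\ell$, so that the marginal density $f^{(t)}$ tends to $f_{te}$. This has to be understood as a large sample statement, and their proof does take $n\to\infty$ within each round. For finite $n$ it is false. Class 1 is missing from the training data with probability $(1-p)^n$, so no round can give it probability above $1-(1-p)^n$. Moreover, two entries coincide with positive probability, which is impossible for independent variables with a density.

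We therefore write
$$
\cD^{(t)}\rightsquigarrow P_w
$$
if, for every fixed $h$, the joint law of $h$ entries picked at random without replacement from $\cD^{(t)}$ converges in total variation to $P_w^{\otimes h}$ as $n,m\to\infty$. In the limit the entries are then independent and identically distributed, with class densities $f_\ell$ and marginal density $f^{(t)}=g_w$. The statement to be proved is
\begin{equation}\label{eq:goal}
\cD^{(t)}\rightsquigarrow P_{p^{(t)}}\ \text{ for every } t,\qquad\text{and}\qquad \lim_{t\to\infty}p^{(t)}=q.
\end{equation}
It gives $f^{(t)}\to f_{te}$ both pointwise and in $L^1$.

The original proof also treats the points of each round as a new independent sample from the class densities. This amounts to drawing from $f_\ell$ itself in step (b), and we call that version the {\em idealized sampler}. We prove (\ref{eq:goal}) first for the idealized sampler and then for Algorithm \ref{alg} as written.

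\section{Theoretical Results}

\subsection{Consistency of the sampler}

The effect of one round on the class proportion is described by the map
$$
M(w)=\int\eta_w\,g_q .
$$
Our first lemma shows that $M$ makes definite progress toward $q$ and does not pass it.

\begin{Lemma}\label{le:step}
If $p\le w\le q$, then $\ w+p\Delta(q-w)^2\le M(w)\le q$.
\end{Lemma}

The second lemma connects $M$ to step (a). It allows the class sizes to depend on the data, because the same test points are used in every round.

\begin{Lemma}\label{le:nn}
For $\ell=1,2$, let $U_\ell=(U_{\ell,1},U_{\ell,2},\dots)$ consist of independent draws from $f_\ell$, with $U_1$, $U_2$ and $\cD_{te}$ independent. Let $K_1,K_2$ be random counts, which may depend on all of these. Suppose $m\to\infty$ and $K_\ell/\nu\to a_\ell$ in probability, where $\nu\to\infty$ is nonrandom and the constants $a_\ell$ satisfy $a_1>0$ and $w=a_1/(a_1+a_2)\in[p,q]$. Then the fraction of test points whose nearest neighbor in $\{U_{\ell,i}:i\le K_\ell,\ \ell=1,2\}$ has label 1 tends to $M(w)$ in probability.
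\end{Lemma}

\begin{Theorem}\label{thm:main}
Assume $\Delta>0$. The idealized sampler satisfies (\ref{eq:goal}) with $p^{(0)}=p$ and $p^{(t+1)}=M(p^{(t)})$. Moreover,
$$
0\le q-p^{(t)}\le\frac{1}{p\Delta t}\qquad(t\ge1).
$$
\end{Theorem}

Theorem \ref{thm:main} is the result of \citet{liu2020} in the setting of their proof, with a weaker hypothesis and an explicit rate. The densities need not be continuous or share a support, one class may be absent from the test population, and $n$ and $m$ may grow at any relative speed.

\subsection{Consistency with repeated points}

In Algorithm \ref{alg}, extra copies of a point have no effect on step (a). What matters is the number $K_\ell^{(t)}$ of {\em distinct} points of class $\ell$ in $\cD^{(t)}$. Within a class, repeated bootstrapping is the Wright--Fisher model of population genetics, and $K_\ell^{(t)}$ counts the surviving ancestral lines \citep[see, e.g.,][]{kingman1982}. The added difficulty here is that the class sizes depend on which points have survived.

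For $x>0$ and $y\in[0,\infty]$, define
$$
\phi_x(y)=x(1-e^{-y/x})=\int_0^ye^{-u/x}\,du,
$$
and set $\phi_0=0$. This is the classical occupancy function: $yn$ draws from $xn$ items hit about $\phi_x(y)n$ of them.

\begin{Lemma}\label{le:survive}
Run Algorithm \ref{alg} with $m=O(n)$, and fix $t$.
\begin{enumerate}
\item[(a)] There are sequences $U_1,U_2$ as in Lemma \ref{le:nn} such that the distinct points of class $\ell$ in $\cD^{(t)}$ are the first $K_\ell^{(t)}$ terms of $U_\ell$. Given the sequences and the counts $K_\ell^{(t)},N_\ell^{(t)}$, the multiplicities of these terms are exchangeable within classes.
\item[(b)] If $N_\ell^{(s)}/n\to x_s$ in probability for $s=0,\dots,t$, then $K_\ell^{(t)}/n\to\phi_{x_0}\circ\dots\circ\phi_{x_t}(\infty)$ in probability. If also every $x_s>0$, then the largest share of class $\ell$ in $\cD^{(t)}$ held by copies of one point tends to zero in probability.
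\end{enumerate}
\end{Lemma}

Suppose that $N/n\to c<\infty$; for example, $c=1$ when $m=n$ or $m=o(n)$. Put $c_0=1$ and $c_s=c$ for $s\ge1$, and write $x_{1,s}=c_sp^{(s)}$ and $x_{2,s}=c_s(1-p^{(s)})$ for the limiting class sizes. Lemmas \ref{le:nn} and \ref{le:survive} lead to the recursion
\begin{equation}\label{eq:true}
a_{\ell,t}=\phi_{x_{\ell,0}}\circ\dots\circ\phi_{x_{\ell,t}}(\infty),\qquad
w_t=\frac{a_{1,t}}{a_{1,t}+a_{2,t}},\qquad p^{(t+1)}=M(w_t),
\end{equation}
started from $p^{(0)}=p$.

\begin{Theorem}\label{thm:boot}
Assume $\Delta>0$ and $N/n\to c<\infty$. Then Algorithm \ref{alg} satisfies (\ref{eq:goal}), with $p^{(t)}$ given by (\ref{eq:true}). The convergence $p^{(t)}\to q$ is uniform over $c\in[1,C]$ for every finite $C$.
\end{Theorem}

Since $n\le N<n+m$, passing to subsequences covers every regime with $m\to\infty$ and $m=O(n)$. Writing $\mathcal{L}_h^{(t)}$ for the law of $h$ entries of $\cD^{(t)}$, we obtain
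$$
\lim_{t\to\infty}\ \limsup_{n\to\infty}\ \big\|\mathcal{L}_h^{(t)}-P_q^{\otimes h}\big\|_{TV}=0 .
$$
The restriction on $m$ cannot be dropped for Algorithm \ref{alg}. When $m/n\to\infty$, almost every training point survives any fixed number of rounds, and the class proportion can stall short of $q$; see Appendix \ref{app:large}.

\subsection{An illustrative example}

Let $f_1$ and $f_2$ be uniform on $[0,1]$ and $[0,2]$, so that $M(w)=(1+q)w/(1+w)$. Take $p=0.5$, $q=0.9$ and $m=n$. Both samplers have $p^{(1)}=19/30\approx0.633$, and the idealized sampler continues with $p^{(2)}\approx0.737$. Under Algorithm \ref{alg}, we have $a_{1,1}=(1-e^{-19/15})/2$ and $a_{2,1}=(1-e^{-11/15})/2$. Class 1 then holds only $w_1\approx0.580$ of the distinct points, and $p^{(2)}\approx0.698$. Thus the two samplers have the same limit, but the EM recursion stops describing Algorithm \ref{alg} at the second round.

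\section{Discussion}

For both samplers, convergence comes from Lemma \ref{le:step}. Because that lemma is a quantitative bound on a single step, it remains useful when $M$ is applied to a lagged proportion, as in (\ref{eq:true}).

Several questions remain. Like the original theorem, our results concern two classes and one neighbor. With more neighbors, multiplicities affect the vote and (\ref{eq:true}) must be modified. It would also be useful to know how fast the number of rounds may grow with $n$. Finally, independence holds in the limit for any fixed number of entries, but not for the whole bootstrap sample, which contains many repeats. Risk bounds for classifiers trained on independent data therefore need a further argument before they are applied to the output of Algorithm \ref{alg}.

\appendix
\section{Appendix: Main Proofs}

\subsection{Proof of Lemma \ref{le:step}}\label{app:step}
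\begin{proof}
Since $g_q=g_w+(q-w)(f_1-f_2)$ and $\int\eta_wg_w=w$, we have the identity of \citet{tasche2014},
$$
M(w)=w+(q-w)J,\qquad J=\int\eta_w(f_1-f_2)\le\int f_1=1 .
$$
This gives the upper bound and settles $w=q$. If $w<q$, then $0<w<1$, and $\int(f_1-f_2)=0$ gives
$$
J=\int(\eta_w-w)(f_1-f_2)=w(1-w)\int\frac{(f_1-f_2)^2}{g_w}\ge p(q-w)\Delta,
$$
because $w\ge p$, $1-w\ge q-w$ and $g_w\le f_1+f_2$.
\end{proof}

\subsection{Proof of Lemma \ref{le:nn}}\label{app:nn}
We use Lebesgue's differentiation theorem: for almost every $z$, the average of $f_\ell$ over a ball centered at $z$ tends to $f_\ell(z)$ as the radius tends to zero.

\begin{proof}
Call the fraction $H$. It is nondecreasing in $K_1$ and nonincreasing in $K_2$. With probability tending to one, $K_\ell$ lies between two nonrandom counts of the form $\{a_\ell+o(1)\}\nu$. It therefore suffices to treat nonrandom $K_\ell$.

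Fix $z\ne z'$ at which the differentiation theorem holds for both densities and $g_w>0$. Almost every pair of test points qualifies, since $0<w<1$ or $w=q$. Let $V_\ell(z)$ be $\nu$ times the volume of the ball centered at $z$ that just reaches the nearest point of class $\ell$, with $V_\ell=\infty$ if $K_\ell=0$. Balls of volumes $u/\nu$ and $u'/\nu$ around $z$ and $z'$ are eventually disjoint, so
$$
\pr\{V_\ell(z)>u,\ V_\ell(z')>u'\}=\Big\{1-\frac{uf_\ell(z)+u'f_\ell(z')+o(1)}{\nu}\Big\}^{K_\ell}\to e^{-a_\ell f_\ell(z)u}\,e^{-a_\ell f_\ell(z')u'} .
$$
The classes are independent, so the four variables converge jointly to independent exponentials, where rate zero means the value $\infty$. At $z$, the limit for class 1 is the smaller with probability $a_1f_1(z)/\{a_1f_1(z)+a_2f_2(z)\}=\eta_w(z)$, and ties have probability zero. Hence $z$ receives label 1 with limiting probability $\eta_w(z)$, and both points do with limiting probability $\eta_w(z)\eta_w(z')$. By bounded convergence, $\bE H\to M(w)$ and $\bE H^2\to M(w)^2$.
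\end{proof}

The same proof works for any separable metric if the class posterior is continuous, as it is in the argument of \citet{liu2020}. Break distance ties by independent uniform marks attached to the $U_{\ell,i}$, and measure balls by $(f_1+f_2)\,dx$ in place of volume, including the appropriate fraction of the boundary. Almost every test point lies in the support of this measure, so balls of vanishing mass shrink to their center. Continuity of $f_\ell/(f_1+f_2)$ then replaces the differentiation theorem.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Put $e_t=q-p^{(t)}$. By Lemma \ref{le:step} and induction, $p^{(t)}\in[p,q]$ and $0\le e_{t+1}\le e_t-p\Delta e_t^2$. As long as $e_{t+1}>0$,
$$
\frac1{e_{t+1}}-\frac1{e_t}\ge\frac{e_t-e_{t+1}}{e_t^2}\ge p\Delta .
$$
Summing gives $e_t\le1/(p\Delta t)$.

Under the idealized sampler, class $\ell$ of $\cD^{(t)}$ consists of the first $N_\ell^{(t)}$ terms of a fresh sequence from $f_\ell$. By Lemma \ref{le:nn} with $\nu=|\cD^{(t)}|$ and induction, the class 1 proportion in $\cD^{(t)}$ tends to $p^{(t)}$ in probability. The labels of $h$ random entries therefore converge in law to independent labels with probabilities $(p^{(t)},1-p^{(t)})$. Given these labels, the features are exactly independent with densities $f_\ell$. Hence $\cD^{(t)}\rightsquigarrow P_{p^{(t)}}$.
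\end{proof}

\subsection{Proof of Lemma \ref{le:survive}}\label{app:survive}
We use one consequence of the Efron--Stein inequality \citep{efron1981,steele1986}. If a function of $k$ independent variables changes by at most $\delta$ when any one of them is changed, then its variance is at most $k\delta^2$.

\begin{proof}
(a) Let $S_s$ index the training points that have a copy in $\cD^{(s)}$, and let $\cF_s$ be generated by $\cD_{tr},\cD_{te},S_0,\dots,S_s$. We claim that, given $\cF_s$, the law of the multiplicities in $\cD^{(s)}$ is invariant under the permutations of $S_s$ that preserve classes. This is clear for $s=0$. Suppose it holds for $s$. Step (a) ignores multiplicities, so the sizes $N_\ell^{(s+1)}$ are $\cF_s$-measurable. Step (b) makes that many uniform draws from each class, so given $\cF_s$ the multiplicities in $\cD^{(s+1)}$ have the same invariance. Conditioning further on $S_{s+1}$ preserves invariance under the permutations of $S_{s+1}$ that preserve classes, which proves the claim. The argument also shows that, given $\cF_s$ and the counts $K_\ell^{(s+1)}$, the set $S_{s+1}$ is uniform among subsets of $S_s$ with those counts.

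Now list each class of the training data in blocks: first $S_t$, then $S_{t-1}\setminus S_t$, and so on, shuffling each block independently. Given $\cF_s$, the two lists restricted to $S_s$ are in independent uniform orders. This holds for $s=t$ by construction. It passes from $s+1$ to $s$ because a uniform subset in uniform order, followed by its complement in uniform order, is in uniform order. Taking $s=0$ shows that the two lists are uniform shuffles of the classes, given all the data. Appending fresh draws from $f_\ell$ yields $U_1$ and $U_2$. Given $\cF_t$, the shuffles and the fresh draws are independent of the multiplicities, so the claim gives the stated exchangeability.

(b) Let $W_i^{(s)}$ be the share of class $\ell$ in $\cD^{(s)}$ held by copies of training point $i$, with all shares zero if the class is empty. For $y\in[0,\infty]$, put
$$
\Phi_s(y)=\frac1n\sum_i\big\{1-\exp(-nyW_i^{(s)})\big\},
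$$
where $\infty\cdot0=0$. Then $\Phi_s(\infty)=K_\ell^{(s)}/n$, and $\Phi_s$ is 1-Lipschitz on $[0,\infty)$. We show by induction that $\Phi_s(y)\to\psi_s(y)=\phi_{x_0}\circ\dots\circ\phi_{x_s}(y)$ in probability for each $y$. The case $s=0$ holds because $\Phi_0=\phi_{N_\ell^{(0)}/n}$.

Condition on the data and on all rounds up to $s$, which determine $k=N_\ell^{(s+1)}$. If $k\ge1$, then $kW_i^{(s+1)}$ is binomial with parameters $k$ and $W_i^{(s)}$, so
$$
\bE\exp(-nyW_i^{(s+1)})=(1-u_i)^k,\qquad u_i=W_i^{(s)}(1-e^{-ny/k}).
$$
For $u\in[0,1]$ we have $e^{-ku}\ge(1-u)^k\ge e^{-ku}(1-u^2)^k\ge e^{-ku}(1-ku^2)\ge e^{-ku}-u$. Also $\sum_iu_i\le1$ and $ku_i=nW_i^{(s)}\phi_{k/n}(y)$. The conditional mean of $\Phi_{s+1}(y)$ is therefore within $1/n$ of $\Phi_s\{\phi_{k/n}(y)\}$. Changing one draw changes $\Phi_{s+1}(y)$ by at most $1/n$, so its conditional variance is at most $N/n^2\to0$. Thus
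\begin{equation}\label{eq:phi}
\Phi_{s+1}(y)=\Phi_s\{\phi_{k/n}(y)\}+o_P(1),
\end{equation}
which is trivial when $k=0$. Since $\phi_{k/n}(y)\to\phi_{x_{s+1}}(y)<\infty$ in probability, the Lipschitz bound completes the induction. Taking $y=\infty$ gives the first assertion.

For the second, bounding the largest term by 1 and the others by $nyW_i^{(t)}$ gives $\Phi_t(y)\le1/n+y(1-\max_iW_i^{(t)})$ for $0<y<\infty$. Hence $\max_iW_i^{(t)}\le1-\psi_t(y)/y+o_P(1)$. If every $x_s>0$, then $\psi_t(y)/y\to1$ as $y\downarrow0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:boot}}
\begin{proof}
The function $\phi_x(y)$ is nondecreasing in both arguments, is at most $y$, and satisfies $\phi_{\lambda x}(\lambda y)=\lambda\phi_x(y)$. Write $\phi_x^j$ for its $j$-fold iterate.

We first show that (\ref{eq:true}) stays in $[p,q]$. If $p^{(0)},\dots,p^{(t)}\in[p,q]$ and $b=\phi_1\circ\phi_c^t(\infty)>0$, then
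$$
pb\le a_{1,t}\le qb,\qquad(1-q)b\le a_{2,t}\le(1-p)b .
$$
Hence $w_t\in[p,q]$. Lemma \ref{le:step} gives $w_t\le p^{(t+1)}\le q$ and
\begin{equation}\label{eq:progress}
p^{(t+1)}\ge w_t+p\Delta(q-p^{(t+1)})^2 .
\end{equation}

Next we prove convergence. Let $\beta=\liminf_t\inf_cp^{(t)}$, with the infimum over $c\in[1,C]$, and fix $0<\alpha<\beta$. Choose $r\ge1$ so that $p^{(s)}\ge\alpha$ for all $s\ge r$ and all such $c$. For $t\ge r$, put $y_t=\phi_c^{t-r+1}(\infty)=c\,\phi_1^{t-r+1}(\infty)$. This tends to zero uniformly in $c$, since $\phi_1$ is continuous and $\phi_1(y)<y$ for $y>0$. As $x_{1,s}\ge p$ for every $s$, and $\phi_p$ has slope one at zero,
$$
a_{1,t}\ge\phi_p^r(\alpha y_t)=\{1+o(1)\}\alpha y_t,\qquad a_{2,t}\le(1-\alpha)y_t .
$$
Letting $\alpha\uparrow\beta$ gives $\liminf_t\inf_cw_t\ge\beta$. Now apply (\ref{eq:progress}) along pairs $(t,c)$ with $t\to\infty$ and $p^{(t+1)}\to\beta$. We obtain $\beta\ge\beta+p\Delta(q-\beta)^2$, so $\beta=q$.

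It remains to identify the law of the sample. Suppose that $N_\ell^{(s)}/n\to x_{\ell,s}$ in probability for $s\le t$, as is true for $t=0$. Lemma \ref{le:survive}(b) gives $K_\ell^{(t)}/n\to a_{\ell,t}$. By Lemma \ref{le:survive}(a), we may apply Lemma \ref{le:nn} with $\nu=n$, which gives $N_1^{(t+1)}/N\to M(w_t)=p^{(t+1)}$. These limits therefore hold for every $t$.

Record each of $h$ random entries of $\cD^{(t)}$ by its label $\ell$ and its position in $U_\ell$, and condition on the sequences and counts in Lemma \ref{le:survive}(a). The labels are asymptotically independent with probabilities $(p^{(t)},1-p^{(t)})$, so only classes with $x_{\ell,t}>0$ matter. For such a class, $x_{\ell,s}>0$ for all $s\le t$. Indeed $x_{1,s}\ge p$, while $p^{(s)}=1$ forces $w_s=q=1$ and $p^{(s+1)}=1$. By Lemma \ref{le:survive}(b), the positions within each class are distinct with probability tending to one. Given this event and the labels, they are uniform by exchangeability.

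Since $K_\ell^{(t)}/n\to a_{\ell,t}>0$ for these classes, the conditional law of the labels and positions is within $o_P(1)$ in total variation of a nonrandom law. Under that law, the labels are independent with probabilities $(p^{(t)},1-p^{(t)})$, and the positions in class $\ell$ are drawn without replacement from $\{1,\dots,\lfloor na_{\ell,t}\rfloor\}$. Labels and positions chosen in this way, independently of $U_1$ and $U_2$, select pairs with law exactly $P_{p^{(t)}}^{\otimes h}$. Hence $\cD^{(t)}\rightsquigarrow P_{p^{(t)}}$.
\end{proof}

\subsection{Very large test samples}\label{app:large}
Suppose that $m/n\to\infty$, that $p<q$, and that $f_1f_2>0$ on a set of positive measure. Then $J<1$ at $w=p$ in Appendix \ref{app:step}, so $p\le M(p)<q$. We show that under Algorithm \ref{alg} the class 1 proportion tends to $M(p)$ in every round $t\ge1$, so that (\ref{eq:goal}) fails.

Lemma \ref{le:nn} gives this for $t=1$. If it holds in rounds $1,\dots,t$, then each class size $k$ in those rounds satisfies $k/n\to\infty$ in probability. For finite $y$, one draw changes $\Phi_{s+1}(y)$ by at most $y/k$. The conditional variance is thus at most $y^2/k$, and (\ref{eq:phi}) still holds, now with $\phi_{k/n}(y)\to y$. Hence $\Phi_t(y)\to\phi_{x_{\ell,0}}(y)$. Since $\Phi_t(y)\le K_\ell^{(t)}/n\le N_\ell^{(0)}/n$, letting $y\to\infty$ gives $(K_1^{(t)},K_2^{(t)})/n\to(p,1-p)$. The proof of Lemma \ref{le:survive}(a) does not use $m=O(n)$, so Lemma \ref{le:nn} gives the limit $M(p)$ in round $t+1$ as well.

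\end{document}
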